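\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\len}{\operatorname{len}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Nearly tight trajectory-length bounds for a projection neural network for $\ell_1$-regularized logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mohammadi, Atashin, and Tamburri proved that their projection neural network for $\ell_1$-regularized logistic regression is stable and globally convergent. We determine how far the network travels before it converges. For data of rank $r$ stored with $b$ bits per entry, the length of every trajectory is at most about $r\sqrt b$ times its initial error. The numbers of samples and features enter only through logarithms. No uniqueness or non-degeneracy is assumed, although the condition number can be doubly exponential in $b$. Explicit data sets show that the exponents of $r$ and $b$ are both optimal. Run at unit speed, the network therefore reaches an exact minimizer in a time that exceeds the initial error by only a polynomial factor. For arbitrary real data, we also give convergence rates and a length bound whose constants do not depend on the data.
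\end{abstract}

\begin{IEEEkeywords}
logistic regression, $\ell_1$ regularization, Lyapunov, trajectory length, finite-time convergence.
\end{IEEEkeywords}

\section{Introduction}
An $\ell_1$ penalty lets logistic regression select features while it fits a classifier. For $X\in\R^{n\times d}$ with rows $x_i$, labels $y_i\in\{0,1\}$, and $\lambda>0$, the training problem is
\begin{equation}\label{eq:problem}
\min_w F(w)=L(w)+\lambda\|w\|_1,\qquad L(w)=\frac1n\sum_{i=1}^n\ell(a_i^Tw),
\end{equation}
where $\ell(s)=\ln(1+e^s)$ and $a_i=(1-2y_i)x_i$. Mohammadi et al. \cite{source} solve \eqref{eq:problem} with a one-layer projection neural network. Their main theorem gives Lyapunov stability and convergence from every initial value, without a quantitative estimate.

The network is a proximal gradient flow, a class studied by Abbas and Attouch \cite{abbas}. Bo\c t and Csetnek \cite{bot} obtained an $o(t^{-1/2})$ rate for the velocity when the underlying operator is nonexpansive, which here restricts $\|X\|$. Exponential rates are known under strong convexity or a Polyak--\L ojasiewicz inequality \cite{hassan,gokhale}. Centorrino et al. \cite{centorrino} proved linear-exponential convergence for weakly contracting systems with a locally exponentially stable equilibrium. Fixed-time variants rely on a monotonicity modulus \cite{garg} or, for the Lasso, on Newton dynamics \cite{wu}.

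Any continuous-time rate can be improved by raising the gain. The length of the trajectory is unaffected by the gain, and it is the usual measure of analog running time \cite{bournez}. Gradient curves of convex functions are self-contracted, so their length is at most a constant depending on $d$ times their diameter \cite{manselli,dddl}. B\"ohm and Daniilidis \cite{bohm} extended this to proximal gradient iterates with short steps. For convex gradient flows, Gupta et al. \cite{gupta} list the length factors $2^{O(d\log d)}$ and $O(\sqrt\kappa)$, where $\kappa$ is the condition number, and they prove $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$ for quadratics. For problem \eqref{eq:problem}, even $\log\kappa$ can be exponential in the word length of the data (Remark~\ref{rem:cond}). To our knowledge, no length bound polynomial in the size of the data has been given.

This paper strengthens the theorem of \cite{source} in the following ways:
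\begin{itemize}
\item For finite-precision data, we bound the length factor by essentially the rank times the square root of the word length. This is the main result, and it includes the model with a bias term.
\item We construct data sets on which both exponents are attained.
\item For all real data, we prove $O(1/t)$ rates for the objective and the velocity, and a length bound whose constant depends only on $d$. No restriction on $\|X\|$ is needed.
\end{itemize}

Section~\ref{sec:model} recalls the network, Section~\ref{sec:analysis} proves the upper bounds, Section~\ref{sec:lower} constructs the worst-case data, and Section~\ref{sec:conclusion} concludes.

\section{The Neurodynamic Model}\label{sec:model}
\subsection{Basic Model}
Let $P_\Omega$ be the projection onto $\Omega=[-\lambda,\lambda]^d$. The network of \cite{source} is
\begin{equation}\label{eq:net}
\dot w=\alpha v(w),\qquad v=-\nabla L(w)-q,\qquad q=P_\Omega\big(w-\nabla L(w)\big),
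\end{equation}
with $\alpha>0$ and $w(0)=w^0$. The field is globally Lipschitz, and its zeros are the minimizers of $F=L+g$, where $g(w)=\max_{q'\in\Omega}w^Tq'$.

\subsection{Bias Term}
For the model of \cite{source} with an unpenalized bias, append a column of ones to $X$ and a factor $\{0\}$ to $\Omega$. The formulas for $v$ and $g$ are unchanged, and $d$ then counts the new column. We treat both models together and assume that a minimizer exists. This always holds in the basic model, and it holds with a bias when both labels occur.

\begin{Remark}\label{rem:cond}
Take the samples $(1,1),(M,0),(0,M)$ with $M\ge1$, all labeled $1$, and $\lambda=1/12$. The minimizer is $(s,s)$ with $\ell'(-2s)+M\ell'(-Ms)=1/4$, so $s>1/2$. The curvature there in the direction $(1,-1)$ is $M^2\ell''(Ms)/3\le M^2e^{-M/2}$. Thus $O(\log M)$ bits of data can give $\kappa=e^{\Omega(M)}$.
\end{Remark}

\section{Convergence Analysis}\label{sec:analysis}
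Two definitions and four lemmas precede the main theorem. Unmarked norms are Euclidean. In the lemmas and proofs, time is rescaled so that $\alpha=1$.

\begin{Definition}
Let $\phi=F-\min F$, and let $w^*$ be the minimizer nearest to $w^0$. The \emph{initial error} and the \emph{length} of the trajectory are
\[
D=\sqrt{\|w^0-w^*\|^2+4\phi(w^0)},\qquad \len=\int_0^\infty\|\dot w\|\,dt .
\]
The data have \emph{precision} $M\in\mathbb N$ if all entries of $X$ are integer multiples of $1/M$ in $[-M,M]$. For such data of rank $r\ge1$, put
\[
H=d^2(2rM^2)^{r+1},\qquad Q=100\,nH\,(1+D+\|w^0\|).
\]
\end{Definition}

\begin{Definition}
Points $\xi_0,\dots,\xi_K$ form a \emph{descent polygon} if $(\xi_{i+1}-\xi_i)^T(\xi_j-\xi_{i+1})\ge0$ whenever $j>i$.
\end{Definition}

In a descent polygon, $\|\xi_i-\xi_j\|$ is nonincreasing in $i\le j$, so the sequence is self-contracted. The next lemma is therefore a special case of \cite[Theorem 3.3]{dddl}.

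\begin{Lemma}[\cite{manselli,dddl}]\label{lm:self}
There is a finite constant $\Lambda_d\ge1$ such that every descent polygon in $\R^d$ has length at most $\Lambda_d$ times its diameter.
\end{Lemma}

We also use a standard integer form of Hoffman's bound \cite{hoffman}.

\begin{Lemma}\label{lm:hoffman}
Let $X$ have precision $M$. Let $P\ne\emptyset$ be defined by linear inequalities with normals among $\pm x_i,\pm e_j$ and arbitrary real right-hand sides. If $w$ violates each inequality by at most $\rho$, then its projection $w'$ onto $P$ satisfies $\|w-w'\|\le H\rho$.
\end{Lemma}
\begin{IEEEproof}
By Carath\'eodory's theorem, $w-w'=A^T\pi$ with $\pi\ge0$, where the rows of $A$ are independent active normals, scaled to the integer vectors $\pm Mx_i,\pm e_j$. Expanding along the unit rows shows that every minor of $A$ has modulus at most $(rM^2)^r$. Cramer's rule gives $\|\pi\|_1\le d^{3/2}(rM^2)^r\|w-w'\|$. Finally, $\|w-w'\|^2=\pi^TA(w-w')\le M\rho\|\pi\|_1$.
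\end{IEEEproof}

Define $E=g(w)-q^Tw\ge0$ and $\Gamma=\frac12\|v\|^2+E$. The function $\Gamma$ is a regularized gap function in the sense of Fukushima \cite{fukushima}. Inequality \eqref{eq:descent} below is contained in the analysis of \cite{gokhale}.

\begin{Lemma}\label{lm:three}
For every $u\in\R^d$ and almost every $t$,
\begin{align}
v^T(u-w)&\ge F(w)-F(u)-E,\label{eq:key}\\
\dot\phi&\le-\|v\|^2-E,\label{eq:descent}\\
\dot\Gamma&\le-E.\label{eq:gap}
\end{align}
\end{Lemma}
\begin{IEEEproof}
Convexity gives $F(u)\ge L(w)+\nabla L(w)^T(u-w)+q^Tu$, which is \eqref{eq:key}. The vector $w+v=w-\nabla L-q$ is normal to $\Omega$ at $q$, so $g(w+v)=q^T(w+v)$. By convexity of $g$,
\[
\tfrac{d}{dt}g(w)\le g(w+v)-g(w)=q^Tv-E .
\]
Adding $\nabla L^Tv$ gives \eqref{eq:descent}. Next,
\[
\Gamma=\min_{q'\in\Omega}\big\{\tfrac12\|\nabla L(w)+q'\|^2+g(w)-w^Tq'\big\},
\]
and the minimum is attained at $q$. All terms are locally Lipschitz in $t$, so almost everywhere we may differentiate with $q'=q$ frozen. This yields $\dot\Gamma=-v^T\nabla^2L\,v+\frac{d}{dt}g(w)-q^Tv\le-E$.
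\end{IEEEproof}

The last lemma refines the familiar estimate of length by integration across level sets \cite{bolte}. A level contributes little if the objective gap can be halved by moving a small fraction of the way to $w^*$ and then making a small correction.

\begin{Lemma}\label{lm:levels}
Let $\phi(w^0)=e^{-m_0}$, and let $\theta,\eta\ge0$ be Borel functions on $[m_0,\infty)$. Suppose that for each point $w$ of the trajectory, with $\phi(w)=e^{-m}$, some $u$ satisfies
\begin{equation}\label{eq:shortcut}
\phi(u)\le\phi(w)/2,\qquad \|u-w-\theta(m)(w^*-w)\|\le\eta(m).
\end{equation}
Then $\len\le D\,(3\int\theta)^{1/2}+6\int\eta+\sqrt6\,D$.
\end{Lemma}
\begin{IEEEproof}
By uniqueness of solutions, $\phi$ stays positive. Thus $m(t)=-\ln\phi(w(t))$ is locally Lipschitz, and $\phi\dot m\ge\|v\|^2+E$ by \eqref{eq:descent}. Put $S=v^T(w^*-w)+E$. By \eqref{eq:key} and \eqref{eq:descent},
\[
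S\ge0,\qquad \int_0^\infty S\,dt\le\tfrac12\|w^0-w^*\|^2+\phi(w^0)\le D^2/2 .
\]
Inequality \eqref{eq:key} at $u$ gives $\phi/2\le\theta S+\eta\|v\|+E$, so one of these three terms is at least $\phi/6$.
\begin{itemize}
\item If $\theta S\ge\phi/6$, then $\|v\|\le\sqrt{6S\theta\dot m}$.
\item If $\eta\|v\|\ge\phi/6$, then $\|v\|\le6\eta\dot m$.
\item If $E\ge\phi/6$, then $\dot m\ge1/6$ and $\|v\|\le\sqrt{\phi\dot m}\le\sqrt6\,e^{-m/2}\dot m$.
\end{itemize}
Integrate the sum of the three bounds, using Cauchy--Schwarz for the first and $2e^{-m_0/2}\le D$ for the third.
\end{IEEEproof}

\begin{Theorem}\label{thm:main}
For every $\alpha>0$, each equilibrium of \eqref{eq:net} is Lyapunov stable, and every trajectory converges to a minimizer. Moreover:
\begin{enumerate}
\item[(i)] $\phi(w(t))\le\dfrac{D^2}{4(1+\alpha t)}$ and $\|\dot w(t)\|\le D/t$ for all $t>0$.
\item[(ii)] For all real data, $\len\le5\Lambda_{d+1}D$.
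\item[(iii)] For data of precision $M$ and rank $r\ge1$,
\[
\len\le16\,D\sqrt{r\ln Q}+1 .
\]
Here $r\ln Q=O\big(r^2\ln(2rM)+r\ln(nd(1+D+\|w^0\|))\big)$.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}[Proof of stability and (i)]
Let $U=\frac12\|w-w^*\|^2+(t+2)\phi$ and $V=U+t(t+1)\Gamma$. Lemma~\ref{lm:three} gives
\[
\dot U\le-(t+2)\|v\|^2-(t+1)E,\qquad \dot V\le-\tfrac32\|v\|^2-t^2E .
\]
Since $U(0)=V(0)=D^2/2$, we obtain
\begin{equation}\label{eq:energy}
\|w(t)-w^*\|\le D,\qquad t\|v\|\le D,\qquad \int_0^\infty(t+1)\Gamma\,dt\le D^2/2 .
\end{equation}
The computation is valid with any minimizer in place of $w^*$, so the first bound and the continuity of $\phi$ prove stability. By \eqref{eq:key},
\[
\tfrac12\|w-w^*\|^2+t(t+1)\Gamma\ge t\big(\|w-w^*\|\|v\|+E\big)\ge t\phi .
\]
Hence $(2t+2)\phi\le V\le D^2/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii) and convergence]
We sample the trajectory and add one coordinate to obtain a descent polygon. For integers $k\ge1$, write $w_k=w(k)$, $\Gamma_k=\Gamma(w_k)$, $\Delta_k=w_{k+1}-w_k$, and $\gamma_k=\Gamma_k-\Gamma_{k+1}$. By \eqref{eq:gap}, $\gamma_k\ge\int_k^{k+1}E\,dt$. Summation by parts and \eqref{eq:energy} give
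\[
\sum_{k\ge1}k(k+1)\gamma_k\le2\sum_{k\ge1}k\Gamma_k\le D^2 ,
\]
so $\sum_{k\ge1}\sqrt{\gamma_k}\le D$ by Cauchy--Schwarz.

Suppose that $F(u)\le F(w_{k+1})$. Since $\dot\phi\le-2\Gamma+E$, we have $F(w(t))-F(u)\ge2(k+1-t)\Gamma_{k+1}-\gamma_k$ on $[k,k+1]$. Integrating \eqref{eq:key} over this interval gives
\[
\tfrac12\|\Delta_k\|^2+\Delta_k^T(u-w_{k+1})\ge\Gamma_k-3\gamma_k .
\]
The arc length $s_k$ on $[k,k+1]$ satisfies $\|\Delta_k\|^2\le s_k^2\le2\Gamma_k$. Taking $u=w_{k+1}$, and then $u=w_j$ with $j>k$, we find
\[
s_k^2\le\|\Delta_k\|^2+6\gamma_k,\qquad \Delta_k^T(w_j-w_{k+1})\ge-3\gamma_k .
\]

Set $\gamma_0=0$, $z_1=0$, and $z_{k+1}-z_k=\sqrt{6\gamma_k}+\frac12\sqrt{6\gamma_{k-1}}$. Then $(z_{k+1}-z_k)(z_j-z_{k+1})\ge3\gamma_k$ for $j\ge k+2$. Every initial segment of the sequence $(w_k,z_k)$ is therefore a descent polygon in $\R^{d+1}$. Its $k$th edge has length at least $s_k$, and its diameter is at most $\sqrt{4+13.5}\,D<4.2D$. The interval $[0,1]$ contributes at most $\sqrt{\phi(w^0)}\le D/2$ to the length, by \eqref{eq:descent}. Lemma~\ref{lm:self} now gives (ii). A curve of finite length converges, and its limit is a minimizer by (i).
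\end{IEEEproof}

\begin{IEEEproof}[Proof of (iii)]
Assume $\phi(w^0)>0$. We write $\phi$ as a sum of weighted terms and show that the relevant weights occupy only $O(r)$ scales. Between these scales, \eqref{eq:shortcut} holds with small $\theta$ and $\eta$. Separating weights by large gaps is an idea from layered interior-point methods \cite{vavasis}.

\emph{Step 1: Decomposition.}
Choose $\tilde a_i=\pm a_i$ with $\tilde a_i^Tw^*\le0$, and let $p_i=\ell'(\tilde a_i^Tw^*)\in(0,\frac12]$. For $c\in\{\pm e_1,\dots,\pm e_d\}$, let $\epsilon_c=g(c)+c^T\nabla L(w^*)$. Optimality gives $\epsilon_c\ge0$ and $g(w^*)+\nabla L(w^*)^Tw^*=0$. Since $\ell(s)-\ell(-s)$ is linear,
\begin{equation}\label{eq:split}
\phi(w)=\frac1n\sum_iG_i\big(\tilde a_i^T(w-w^*)\big)+\sum_c\epsilon_c(c^Tw)_+,
\end{equation}
where $G_i(\delta)=\ln(1-p_i+p_ie^\delta)-p_i\delta$. All terms are nonnegative and vanish at $w^*$. From $G_i''(\delta)\ge\frac12p_ie^{-|\delta|}$ and $\ln(1+s)\le s$, we get
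\begin{equation}\label{eq:G}
\frac{p_i}{12}\min\{\delta^2,1\}\le G_i(\delta)\le p_ie^\delta+p_i|\delta| .
\end{equation}
We also have $\|\tilde a_i\|\le H$, and hence $p_i\ge\frac12e^{-H\|w^*\|}>e^{-Q}$.

\emph{Step 2: Critical levels.}
Scan the samples in order of decreasing $p_i$, and keep each one that is linearly independent of those already kept. This gives a set $I$ of $r$ samples such that every $\tilde a_i$ lies in the span of $\{\tilde a_k:k\in I,\ p_k\ge p_i\}$.

The gradient $\nabla L(w^*)$ lies in the row space of $X_I$, and $\epsilon_c=0$ for a bias coordinate. The positive $\epsilon_c$ are therefore the values of a single linear functional on the integer vectors $(1,MX_Ic)\in\mathbb Z^{r+1}$. Scan these vectors in order of \emph{increasing} $\epsilon_c$, and keep an independent set $J$ in the same way. Each vector is a combination of at most $r+1$ kept vectors of no larger weight. By Cramer's rule, the coefficients have modulus at most $(2rM^2)^{r+1}$. Thus every positive $\epsilon_c$ lies in $[\epsilon_{c'},Q\epsilon_{c'}]$ for some $c'\in J$.

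Define
\[
Z=\{0\}\cup\{-\ln p_i:i\in I\}\cup\{-\ln\epsilon_c:c\in J\},\qquad h(m)=\operatorname{dist}(m,Z)-\ln Q .
\]
Then $|Z|\le4r$. Call $m$ \emph{regular} if $m\ge0$ and $h(m)\ge4\ln Q$, and set
\[
(\theta,\eta)=\begin{cases}
(1,\,0)&m\text{ not regular},\\
(3/h,\,e^{-h/4})&m\text{ regular},\ m\le Q,\\
(0,\,e^{-h/4})&m\text{ regular},\ m>Q .
\end{cases}
\]
At a level that is not regular, $u=w^*$ satisfies \eqref{eq:shortcut}.

\emph{Step 3: Heavy terms.}
Let $w$ be a point of the trajectory with $\phi=\phi(w)=e^{-m}$ and $m$ regular. Then $\phi\le e^{-h}\le Q^{-4}$. Put $\delta_i=\tilde a_i^T(w-w^*)$, so that $|\delta_i|\le Q$ by \eqref{eq:energy}.

Call a weight \emph{light} if it is at most $e^{-h}\phi$, and \emph{heavy} if it is at least $e^h\phi$. By Step 2, every $\epsilon_c$ and every $p_i$ with $i\in I$ is light or heavy. Consider
\[
P=\{u:\ \tilde a_i^T(u-w^*)=0\text{ for heavy }i\in I,\quad c^Tu\le0\text{ for heavy }c\},
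\]
which contains $w^*$. A sample that is not light lies in the span of the heavy samples in $I$. Hence only light terms of \eqref{eq:split} can be nonzero on $P$.

By \eqref{eq:split} and \eqref{eq:G}, $w$ violates each constraint of $P$ by at most $\sqrt{12n}\,e^{-h/2}$. Lemma~\ref{lm:hoffman} shows that its projection $w'$ satisfies $\|w-w'\|\le Qe^{-h/2}\le\eta$. The point
\[
u=(1-\theta)w'+\theta w^*\in P
\]
thus satisfies the second condition in \eqref{eq:shortcut}. Also, $\|u-w^*\|\le D$.

\emph{Step 4: Light terms.}
If $\epsilon_c>0$, then $c^Tw^*\le0$. So the light terms $\epsilon_c(c^Tu)_+$ sum to at most $2dDe^{-h}\phi\le Q^{-3}\phi$. When $m>Q$, there are no light samples, since $p_i>e^{-Q}$, and \eqref{eq:shortcut} follows.

Suppose that $m\le Q$, and let $\sum'$ run over the light samples. For these, $G_i(\delta_i)+p_i|\delta_i|\le(n+Q)e^{-h}\le1$. Using $e^s-1\le2s$ on $[0,1]$,
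\[
p_ie^{\delta_i}=p_i+e^{G_i(\delta_i)+p_i\delta_i}-1\le p_i+2G_i(\delta_i)+2p_i|\delta_i| .
\]
Therefore $\frac1n\sum'p_ie^{\delta_i}\le3\phi$. H\"older's inequality gives
\[
\frac1n{\sum}'p_ie^{(1-\theta)\delta_i}\le(e^{-h}\phi)^\theta(3\phi)^{1-\theta}\le3e^{-3}\phi .
\]
Since $H\eta\le H/Q\le0.01$, we have $\tilde a_i^T(u-w^*)\le(1-\theta)\delta_i+0.01$. The terms $p_i|\delta|$ in \eqref{eq:G} contribute at most $Q^{-3}\phi$ at $u$. Altogether,
\[
\phi(u)\le(3e^{-2.99}+2Q^{-3})\phi\le\phi/2 .
\]

\emph{Step 5: Integration.}
Since $\phi(w^0)\le Q^2$, we have $m_0\ge-2\ln Q$. The levels that are not regular have measure at most $(2+10|Z|)\ln Q\le42r\ln Q$. The function $h$ has slopes $\pm1$ and takes each value at most $8r$ times. Moreover, $h(m)\le m$ for $m\ge0$. Hence
\[
\int\theta\le42r\ln Q+8r\int_{4\ln Q}^Q\frac{3\,dh}{h}\le66r\ln Q,\qquad
\int\eta\le8r\int_{4\ln Q}^\infty e^{-h/4}dh=\frac{32r}{Q}.
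\]
As $Q\ge400r$, Lemma~\ref{lm:levels} gives $\len\le D\sqrt{198\,r\ln Q}+\sqrt6D+1\le16D\sqrt{r\ln Q}+1$.
\end{IEEEproof}

\begin{Remark}
With the gain $\alpha=1/\|v\|$, the network follows the same curve at unit speed, so it reaches an exact minimizer at time $\len$. For $w^0=0$ we have $\phi(0)\le\ln2$, and this time is at most $16(\|w^*\|+2)\sqrt{r\ln Q}+1$. No unit-speed system started at the origin can arrive before time $\|w^*\|$.
\end{Remark}

\section{Worst-Case Data Sets}\label{sec:lower}
This section shows that the exponents in Theorem~\ref{thm:main}(iii) are optimal. We construct a long descent polygon of low dimension and then make the network follow it. Smooth strongly self-contracted curves are known to be gradient curves of convex functions \cite{durand}. The difficulty here is to use few samples and few bits. Throughout, $N$ is a positive integer, $K=4^{N^2}$, and implied constants are absolute.

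\subsection{A Long Polygon}
The following lemma is only a tool, and we claim no novelty for the existence of long self-contracted curves.

\begin{Lemma}\label{lm:polygon}
There is a descent polygon $\xi_0,\dots,\xi_K$ in dimension $d_0=2^{O(N)}$ whose vertices are nonnegative integer vectors with a common coordinate sum $\sigma\le K^{O(1)}$. Its shortest edge has length $\delta\ge100$, and its diameter is at most $3^N\sqrt K\,\delta$.
\end{Lemma}
\begin{IEEEproof}
Let $\beta=4^N$, so that $K=\beta^N$. Extend the standard basis of $\R^{\beta+2}$ to all integer indices by $e_{j+\beta+2}=-e_j$. Define a continuous curve by $\gamma(0)=0$ and $\gamma'=e_j+e_{j+1}$ on $(j,j+1)$. Each coordinate of $\gamma$ ranges over an interval of length $2$. The directions of pieces $j$ and $j+i$ have inner product $2$ for $i=0$, $1$ for $i=1$, and $0$ for $2\le i\le\beta$. Consequently, for noninteger $\tau$, the function $f(\tau,h)=\gamma'(\tau)^T(\gamma(\tau+h)-\gamma(\tau))$ satisfies
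\[
f\ge\min\{h,1\}\ \text{ for }0\le h\le\beta,\qquad f\ge-4\ \text{ for all }h .
\]

Let $\zeta(\tau)=\big(3^l\beta^{l/2}\gamma(\tau/\beta^l)\big)_{l=0}^{N-1}$ on $[0,K]$. Then
\[
\zeta'(\tau)^T\big(\zeta(\tau+h)-\zeta(\tau)\big)=\sum_l9^lf(\tau/\beta^l,h/\beta^l).
\]
If $0\le h\le\beta$, all terms are nonnegative. If $\beta^l<h\le\beta^{l+1}$, term $l$ is at least $9^l$, later terms are nonnegative, and earlier terms sum to at least $-9^l/2$. Since $\zeta$ is affine between consecutive integers, $\zeta(0),\dots,\zeta(K)$ is a descent polygon.

Its edges have length at least $1$, and its squared diameter is at most $4(\beta+2)\sum_{l<N}(9\beta)^l\le9^NK$. The vectors $K\zeta(\nu)$ are integral. It remains to take
\[
\xi_\nu=100K\big(3^N\sqrt K\,\mathbf 1+\zeta(\nu),\ 3^N\sqrt K\,\mathbf 1-\zeta(\nu)\big).
\]
\end{IEEEproof}

\subsection{Encoding the Polygon in the Data}
\begin{Theorem}\label{thm:lower}
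Let $k,b$ be positive integers with $k^2b=K$. There are integer data, a parameter $\lambda>0$, and an initial value for the basic model such that
\[
n\le k\,2^{O(N)},\qquad M\le K^{O(b)},\qquad d,\ D,\ \|w^0\|,\ \ln(1/\lambda)\le K^{O(1)},
\]
and $\len\ge\frac14\,3^{-N}\sqrt K\,(1+D)$. In particular, as $N\to\infty$,
\[
\len\ge(r\ln Q)^{1/2-o(1)}(1+D).
\]
\end{Theorem}

For $b=1$, the quantities $d$, $M$, $D$, and $\|w^0\|$ are polynomial in $n$, and $\len\ge n^{1-o(1)}(1+D)$. On such data, Theorem~\ref{thm:main} gives $O(n\sqrt{\ln n})(1+D)$. For $k=1$, we have $n=(\ln M)^{o(1)}$ and $\len\ge(\ln M)^{1/2-o(1)}(1+D)$.

\begin{IEEEproof}
Let $B=K^C$, where $C$ is a large absolute integer. We give vertex $\nu$ a cost proportional to $B^{-\nu}$. Write
\[
\nu=(jk+i)b+l,\qquad 0\le j\le k,\quad 0\le i<k,\quad 0\le l<b .
\]
The factor $B^{-jkb}$ of the cost comes from the exponential tail of $\ell$. The factor $B^{-ib}$ comes from a chain of equations shared by all $j$, and $B^{-l}$ comes from a data entry.

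\emph{Step 1: A simplex.}
The variables are $w=(u_0,\dots,u_{k-1},z_0,\dots,z_K,s',s)$, with $u_i\in\R^{d_0}$ and the others scalar. With the convention $u_k=0$, consider the equations
\begin{equation}\label{eq:chain}
\begin{gathered}
u_i=B^bu_{i+1}+\sum_{\nu:\,i(\nu)=i}B^{l(\nu)+1}z_\nu\xi_\nu\qquad(0\le i<k),\\
\mathbf 1^Tu_0=\sigma s,\qquad \mathbf 1^Tw=(\sigma+2)s .
\end{gathered}
\end{equation}
Let $P$ be the set of solutions with $s=\ln2$ and $w\ge0$. Put $\pi_\nu=B^{ib+l+1}z_\nu/\ln2$. On $P$,
\[
u_i=B^{-ib}\ln2\sum_{\nu:\,i(\nu)\ge i}\pi_\nu\xi_\nu,\qquad \sum_\nu\pi_\nu=1 .
\]
For any probability vector $\pi$, the entries of $u_1,\dots,u_{k-1},z$ are nonnegative and sum to at most $(k\sigma+1)/B$. The last equation then gives $s'>0$. Thus $P$ is a simplex with barycentric coordinates $\pi$.

Its vertex $V_\nu$ has $u_0=\xi_\nu\ln2$, and the remaining blocks of any two vertices differ by at most $B^{-1/2}$ in total norm. With $\Delta_\nu=V_{\nu+1}-V_\nu$, we get
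\begin{equation}\label{eq:simplex}
\|\Delta_\nu\|\ge\delta\ln2,\qquad \diam P\le3^N\sqrt K\,\delta,\qquad \Delta_\nu^T(V_{\nu'}-V_{\nu+1})\ge-1/B\quad(\nu'>\nu).
\end{equation}
Define the affine function $\psi=\sum_\nu B^{-\nu}\pi_\nu$ on $P$.

\emph{Step 2: The samples.}
Let $\varepsilon=2^{-K^{C'}}$ and $\lambda=\varepsilon^2$, where the absolute integer $C'$ is chosen large after $C$. A sample $a$ with label $0$ contributes $\ell(a^Tw)$ to $nL$. We include:
\begin{itemize}
\item $\ell(a^Tw)+\ell(-a^Tw)$ for each scalar equation $a^Tw=0$ in \eqref{eq:chain};
\item $2\ell(-s)+\ell(s)$, which is minimized at $s=\ln2$;
\item the tail terms $\ell(Y_j-m_js)$ for $0\le j\le k$, where $Y_j=\sum_{\nu:\,j(\nu)=j}z_\nu$ and $2^{-m_j}=\varepsilon^3B^{-jkb}$.
\end{itemize}
The $m_j$ are integers of size $K^{O(1)}$. So $n=O(kd_0)$, $d\le K^{O(1)}$, and all entries are integers of size at most $K^{O(b)}$.

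Put $\omega=\varepsilon^3\ln2/(nB)$, and let $\hat w$ denote the projection of $w$ onto $P$. We claim that, for a constant $F_0$,
\begin{align}
F(w)&\le F_0+\omega\big((1+1/B)\psi(w)+B^{-K-1}\big)&&(w\in P),\label{eq:on}\\
F(w)&\ge F_0+\omega\big(\psi(\hat w)+\|w-\hat w\|-B^{-K-1}\big)&&(w\in\R^d).\label{eq:off}
\end{align}

On $P$, only the tail terms vary. They contribute $\frac{\varepsilon^3}{n}\sum_jB^{-jkb}e^{Y_j}+O(\varepsilon^6)$ to $F$, and $\frac{\varepsilon^3}{n}\sum_jB^{-jkb}Y_j=\omega\psi$. Since $0\le Y_j\le1/B$, we have $Y_j\le e^{Y_j}-1\le(1+1/B)Y_j$. Hence $F-F_0$ lies between $\omega\psi$ and $(1+1/B)\omega\psi$ on $P$, up to $O(\varepsilon^6)$.

For general $w$, let $\rho$ be the largest absolute residual in \eqref{eq:chain} and $s=\ln2$. Let $\rho'$ be the largest negative part of an entry of $w$. In passing from $\hat w$ to $w$, the first two groups of samples raise $F$ by at least $c_0\min\{\rho^2,\rho\}/n$, with $c_0>0$ absolute. This is at least $\lambda(\sigma+4)\rho-K^{O(1)}\lambda^2$. The penalty changes by at least $\lambda(2\rho'-(\sigma+3)\rho)$. Together, these changes are at least
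\[
\lambda(\rho+\rho')-K^{O(1)}\lambda^2\ \ge\ \varepsilon^2\|w-\hat w\|/H_0-K^{O(1)}\varepsilon^4 .
\]
Here $H_0\le2^{K^{O(1)}}$ comes from Lemma~\ref{lm:hoffman} applied to the first two groups, so it does not depend on $C'$. By convexity at $\hat w$, the tail terms fall by at most $K^{O(1)}\varepsilon^3\ln(1/\varepsilon)\|w-\hat w\|$. For large $C'$, the number $1/\varepsilon$ exceeds both $K^{O(1)}H_0\ln(1/\varepsilon)$ and $K^{O(1)}B^{K+2}$. This proves \eqref{eq:on} and \eqref{eq:off}.

Take $w^0=V_0$. These two inequalities show that $\phi(w^0)\le2\omega$ and that every minimizer lies within distance $2$ of $P$. Therefore
\begin{equation}\label{eq:D}
1+D\le\diam P+4\le2\cdot3^N\sqrt K\,\delta .
\end{equation}

\emph{Step 3: Tracking.}
Let $\bar w(t)$ start at $V_0$ and traverse the edges $[V_\nu,V_{\nu+1}]$ in order, with velocity $\omega B^{-\nu}\Delta_\nu/\|\Delta_\nu\|^2$ on edge $\nu$. For that edge, consider the affine function
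\[
\chi(u)=B^\nu\psi(u)+\Delta_\nu^T(u-V_{\nu+1})/\|\Delta_\nu\|^2\qquad(u\in P).
\]
It equals $0$ at $V_\nu$ and $1/B$ at $V_{\nu+1}$. It is at least $B-\diam P\ge0$ at earlier vertices, and at least $-1/B$ at later ones by \eqref{eq:simplex}. Hence $\chi(\hat w)-\chi(\bar w)\ge-2/B$. Since $\|\dot{\bar w}\|\le\omega$ and $\psi(\bar w)\le B^{-\nu}$, inequalities \eqref{eq:on} and \eqref{eq:off} give
\[
F(w)-F(\bar w)+\dot{\bar w}^T(w-\bar w)\ge-5\omega B^{-\nu-1}
\]
for every $w$. Combining this with \eqref{eq:key} at $u=\bar w(t)$ yields
\[
\tfrac{d}{dt}\tfrac12\|w(t)-\bar w(t)\|^2\le E+5\omega B^{-\nu-1}.
\]
Edge $\nu$ takes time $B^\nu\|\Delta_\nu\|^2/\omega$. The integral of the right-hand side is thus at most $\phi(w^0)+5K(\diam P)^2/B\le2$.

The trajectory therefore passes within distance $2$ of every vertex, in order, and
\[
\len\ge K(\delta\ln2-4)\ge K\delta/2 .
\]
Together with \eqref{eq:D}, this is the stated bound. Finally, $r\ln Q=O(n^2b\ln K)\le K2^{O(N)}$ and $2^{O(N)}=K^{o(1)}$.
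\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
The qualitative convergence theorem of \cite{source} has been strengthened to explicit rates and length bounds, with or without a bias. On finite-precision data, the worst-case ratio of length to initial error is $(r\ln Q)^{1/2-o(1)}$, however poorly the problem is conditioned.

A subpolynomial gap remains between the two bounds. Our lower bound uses a nonzero initial value and an exponentially small $\lambda$, and we do not know whether it persists from the origin with $\lambda$ fixed. All results concern the continuous-time network, and they do not bound the number of steps of a discretization.

\end{document}
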